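# Hartigan's Margin: the Complexity of Exact k-means in Terms of the Cost Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky and Vattani showed that an optimal k-means clustering keeps its points away from the Voronoi boundaries, and asked whether this leads to new algorithms. This paper shows that it does. Let $\rho$ be the fraction of the optimal $(k-1)$-means cost which is removed by allowing a $k$th center. We give a deterministic algorithm which solves k-means exactly, on any $n$ points in any dimension, in time $2^{O(E\log^2 n)}$ times a polynomial in the input size, where
$$E=\min\Big\{\sqrt{kn/\rho},\ (n/\rho)^{2/3},\ n\Big\}.$$
The algorithm is not told $\rho$. A reduction from 3-SAT, valid for all $2\le k\le n/2$ and $\rho\le 1/2$, shows that under the Exponential Time Hypothesis this exponent is optimal up to the logarithmic factor.

## 1 Introduction

Given a sample $\{x_i\}_1^n\subset\mathbb R^d$, the k-means problem asks for clusters $\{C_j\}_1^k$ minimizing
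$$\sum_{j=1}^k\sum_{x\in C_j}\|x-\mu(C_j)\|^2,$$
where $\mu(C_j)$ is the mean of $C_j$. Write $\mathrm{OPT}_k$ for the minimum. Computing it is NP-hard already for $k=2$ (Aloise et al. 2009).

Known exact algorithms rely on low dimension to avoid exponential time. Enumerating Voronoi partitions takes time $n^{O(dk)}$ (Inaba, Katoh, and Imai 1994), and time $2^{o(n)}$ is possible for every $k$ when $d=(\log n)^{o(1)}$ (Tan 2026). In high dimension the known bounds are exponential, for instance $1.7297^n$ for two clusters. Linear-size reductions show that this is unavoidable under the Exponential Time Hypothesis, or ETH (Aman, Karthik C. S., and Punna 2024).

One asks for $k$ clusters, however, because they describe the data better than $k-1$ clusters do. This is measured by the *gap*
$$\rho=1-\mathrm{OPT}_k/\mathrm{OPT}_{k-1}.$$
The same ratio underlies Hartigan's rule for choosing $k$ (Hartigan 1975) and the separation condition of Ostrovsky et al. (2006). A constant gap gives a polynomial-time approximation scheme (Awasthi, Blum, and Sheffet 2010; Cohen-Addad and Schwiegelshohn 2017). Efficient exact algorithms have instead used assumptions which keep every point clear of the competing clusters, such as perturbation resilience (Angelidakis, Makarychev, and Makarychev 2017). The gap compares only two total costs, and so appears to allow any number of points to crowd the cluster boundaries.

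The starting point of this paper is that optimality itself prevents such crowding. While analyzing Hartigan's method, Telgarsky and Vattani (2010, Corollary 2.5) proved that two optimal clusters $S,T$ keep all their points at distance at least $\|\mu(S)-\mu(T)\|/(2|S|+2|T|)$ from their Voronoi boundary. Their fourth open problem asks whether this property has algorithmic consequences. We use it to determine the complexity of exact k-means as a function of $n$, $k$ and $\rho$, assuming ETH and ignoring logarithmic factors in the exponent. For a constant gap, the exponent is $\sqrt n$ when $k$ is fixed and $n^{2/3}$ when $k$ is unrestricted. Nothing is assumed about the dimension, the diameter of the data, or the cluster sizes.

Section 2 extends the margin from the closest point to all points: the $a$th closest point obeys a bound $a$ times as large. It then turns this into a short description of the optimal clustering. The description uses vector balancing (Banaszczyk 1998) with repeated halving, as in coresets for kernel sums (Phillips and Tai 2020). Settling half of the remaining points in each round is reminiscent of Kumar, Sabharwal, and Sen (2010), and our cluster cores are a version of the inner rings of Awasthi, Blum, and Sheffet (2010).

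Section 3 gives the algorithm (Theorem 3.1), which searches through short descriptions and certifies when it may stop. A consequence is that, for fixed $k$, the exponent is at most $\sqrt{nr}$ up to logarithmic factors, where $r$ is an effective rank of the data.

Section 4 gives the matching lower bound (Theorem 4.1), and section 5 lists open problems.

## 2 Hartigan's Margin

The sample has rational coordinates and may contain repeated points. Assume $k\ge2$ and that there are more than $k$ distinct points, so $\mathrm{OPT}_k>0$ and $\rho>0$. Clusters are nonempty. Write $n_j=|C_j|$ and $\mu_j=\mu(C_j)$.

Following Telgarsky and Vattani, let $\phi(C,z)=\sum_{x\in C}\|x-z\|^2$ and $\phi(C)=\phi(C,\mu(C))$. We use the standard identities
$$\phi(C,z)=\phi(C)+|C|\,\|\mu(C)-z\|^2,\tag{1}$$
$$\Delta(S,T):=\phi(S\cup T)-\phi(S)-\phi(T)=\frac{\|\mu(S)-\mu(T)\|^2}{1/|S|+1/|T|}.\tag{2}$$
Call $\Delta(S,T)$ the *merge cost* of $S$ and $T$. In an optimal $k$-clustering, every merge cost is at least $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k$.

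### 2.1 Counting Marginal Points

Call a point $x\in C_i$ *$\theta$-marginal* if, for some $j\neq i$,
$$\|x-\mu_j\|^2-\|x-\mu_i\|^2\le\theta\,(1/n_i+1/n_j).$$

**Theorem 2.1.** *An optimal $k$-clustering has the following properties.*

*(a) For distinct clusters $S,T$ and any $A\subseteq S$,*
$$\sum_{x\in A}\big(\|x-\mu(T)\|^2-\|x-\mu(S)\|^2\big)\ \ge\ |A|^2\,\frac{\|\mu(S)-\mu(T)\|^2}{|S|+|T|}.$$

*(b) If every merge cost is at least $\delta>0$, then for each $\theta\ge0$ at most $2kn\theta/\delta$ points are $\theta$-marginal.*

For $|A|=1$, part (a) is the margin of Telgarsky and Vattani. In particular, each point belongs to a nearest center. Linear bounds on the mass near Voronoi boundaries, with a small constant, appear as an assumption in quantization theory (Levrard 2015). Here such a bound, with a larger constant, follows from optimality. Moves of several points have also been used to strengthen local search (Lyu, Xiao, and Jia 2026).

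*Proof.* If $A=S$, the left side of (a) equals $|S|\,\|\mu(S)-\mu(T)\|^2$ by (1), which suffices. Otherwise let $a=|A|>0$ and $z=\mu(A)$, and move $A$ to $T$. With the centers held fixed, the cost rises by the left side of (a). By (1), recomputing the two centers lowers it by
$$a^2\left(\frac{\|z-\mu(S)\|^2}{|S|-a}+\frac{\|z-\mu(T)\|^2}{|T|+a}\right)\ \ge\ a^2\,\frac{\|\mu(S)-\mu(T)\|^2}{|S|+|T|},$$
using the Cauchy–Schwarz and triangle inequalities. The net change is nonnegative, which gives (a).

For (b), let $A$ be the set of points of $C_i$ which are $\theta$-marginal because of $C_j$. Then (a) and (2) give $|A|\le\theta(n_i+n_j)/\delta$. Sum over the ordered pairs $(i,j)$. □

### 2.2 Describing Few Clusters

A *word* is an integer in $\{0,\dots,n\}$. A *description* of an object is a sequence of words from which a fixed deterministic decoder, given the data, recovers the object in polynomial time. Each proof below specifies its decoder. A data point is named by one word, and a distance between data points by two. Descriptions need only exist, since the algorithm will enumerate them.

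The first tool is the theorem of Banaszczyk (1998): if a convex body in $\mathbb R^d$ has standard Gaussian measure at least $1/2$, then any finite family of vectors of norm at most $1/5$ has a signed sum in that body. Set $\kappa=5\sqrt{2\ln(8n)}$.

**Lemma 2.2.** *Let $\{v_y\}_{y\in A}$ be vectors of norm at most $R$, let $h\ge0$ be an integer, and fix at most $n$ test vectors. There is $A'\subseteq A$ with $|A'|\le2^{-h}|A|$ such that every test vector $w$ satisfies*
$$\Big|\Big\langle w,\ \sum_{y\in A}v_y-2^h\sum_{y\in A'}v_y\Big\rangle\Big|\le2^h\kappa R\|w\|.$$

*Proof.* The slabs $\{z:|\langle w,z\rangle|\le\kappa\|w\|/5\}$ have an intersection of Gaussian measure at least $3/4$. Intersect it with a large ball and apply Banaszczyk's theorem to the vectors $v_y/(5R)$. This gives signs $\epsilon_y$ with $|\langle w,\sum_y\epsilon_yv_y\rangle|\le\kappa R\|w\|$ for every test vector.

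Keeping the smaller sign class and doubling its weights changes the sum by $\pm\sum_y\epsilon_yv_y$. Do this $h$ times. The errors add up to at most $(1+2+\dots+2^{h-1})\kappa R\|w\|$. □

**Lemma 2.3.** *Let $W>0$ and $t\ge1$. Consider an optimal $k$-clustering of a subsample known to the decoder, with cost at most $W$ and all merge costs at least $W/t$. It has a description of $O(\sqrt{knt}\,\log n)$ words.*

Here $k=1$ is also allowed. The idea is that rough centers determine all but the marginal points. Once the other points are known, their contribution to the centers is known exactly, so a sample of the same size gives better centers.

*Proof.* Set $m=\sqrt{knt}\ge k$ and $R^2=W/(320\kappa m)$. Call a point *light* if it is within $R$ of its own center. At most $320\kappa m$ points are not light, and the description lists them with their labels.

It also lists the sizes $n_j$, a light point $p_j$ from each cluster which has one, and the largest distance $D$ from a light point to the representative $p_j$ of its cluster. Note that $D\le2R$. The *candidates* of a light point $x$ are the indices $j$ with $\|x-p_j\|\le D$. The true label is a candidate, and every candidate satisfies $\|x-\mu_j\|\le3R$.

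The decoder works in rounds. Let $U$ be the set of points not yet labeled, and suppose all other labels are correct. If $|U|\le m$, the description lists the remaining labels. Otherwise it gives the integer $h$ with $|U|/m\le2^h<2|U|/m$, and the round proceeds as follows.

*Estimating distances.* For $A'\subseteq C_j\cap U$ with $|A'|\le2^{-h}|C_j\cap U|$, define
$$\nu_j(A')=p_j+\frac1{n_j}\Big(\sum_{y\in C_j\setminus U}(y-p_j)+2^h\sum_{y\in A'}(y-p_j)\Big).$$
The decoder can compute this point from $A'$. Replacing the last sum, with its factor $2^h$, by the sum over $C_j\cap U$ gives exactly $\mu_j$. Since $\|y-p_j\|\le2R$ on $C_j\cap U$, we have $\|\nu_j(A')-\mu_j\|\le4R$.

Apply Lemma 2.2 twice to the vectors $\{y-p_j\}_{y\in C_j\cap U}$, with $x$ ranging over the points of $U$ which have $j$ as a candidate. First use the test vectors $x-\mu_j$, of norm at most $3R$, and call the resulting estimate $\nu_j$. Then use the test vectors $x-\nu_j$, of norm at most $7R$, and call the estimate $\nu_j'$. The description lists both samples for every $j$, which is at most $2m$ points in total.

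The decoder computes $f_j(x)=\langle x-\nu_j,x-\nu'_j\rangle$. From
$$f_j(x)-\|x-\mu_j\|^2=\langle x-\mu_j,\mu_j-\nu_j\rangle+\langle x-\nu_j,\mu_j-\nu_j'\rangle$$
we obtain, for every candidate $j$,
$$\big|f_j(x)-\|x-\mu_j\|^2\big|\le\frac{\theta}{n_j},\qquad\text{where }\ \theta=20\kappa2^hR^2\le\frac{W|U|}{8m^2}.\tag{3}$$

*Labeling half of the points.* The *prediction* for $x$ is a candidate $l$ minimizing $f_l(x)$. Its *confidence* is the minimum, over the other candidates $j$, of
$$\frac{f_j(x)-f_l(x)}{1/n_j+1/n_l},$$
or $\infty$ if there are none. The decoder accepts the $\lceil|U|/2\rceil$ most confident predictions, breaking ties by index.

The true center of $x$ is a nearest one. So by (3), a wrong prediction has confidence at most $\theta$, and its point is $\theta$-marginal. A correct prediction with confidence at most $\theta$ belongs to a $2\theta$-marginal point. By Theorem 2.1, the number of predictions with confidence at most $\theta$ is therefore at most $4knt\theta/W\le|U|/2$. Hence every accepted prediction has confidence above $\theta$, and is correct.

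There are at most $\log_2n$ rounds, each using $O(m)$ words. The rest of the description uses $O(\kappa m)$ words. □

### 2.3 Describing Small Clusters

When $k$ is large, even one word per cluster is too expensive. Most clusters are then small, and we show that small clusters can be recovered almost without help.

Call $C_j$ *$\delta$-isolated* if $\|\mu_i-\mu_j\|^2\ge\delta/n_j$ for all $i\ne j$. By (2), this holds whenever all merge costs are at least $\delta$. Given $\tau>0$, call a cluster *small* if it has at most $\tau$ points, and *large* otherwise.

**Lemma 2.4.** *Suppose a clustering has cost $W$, and all but $z$ of its clusters are $\delta$-isolated, where $\delta>0$. Then the collection of its small clusters has a description of $O\big(\tau(W/\delta+z)+n/\tau+1\big)$ words.*

*Proof.* Let $R_j^2=\delta/\min\{n_j,\tau\}$. The *core* $Z_j$ consists of the points of $C_j$ within $R_j/8$ of $\mu_j$. Declare the core empty if it contains less than half of $C_j$, or if $C_j$ is small and not isolated.

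A point beyond the radius $R_j/8$ costs at least $\delta/(64\tau)$. Thus at most $128\tau W/\delta+\tau z$ points lie outside the cores, and the description lists them.

Each core $Z_j$ has diameter at most $R_j/4$. Suppose $Z_i$ and $Z_j$ are distinct nonempty cores and $C_j$ is small. Then $\|\mu_i-\mu_j\|\ge R_j$. Also $\|\mu_i-\mu_j\|\ge R_i$, by isolation if $C_i$ is small, and because $R_i\le R_j$ if it is large. Hence
$$\operatorname{dist}(Z_i,Z_j)\ge\tfrac34R_j\ge\tfrac34\sqrt{\delta/\tau}.\tag{4}$$

The description names a representative of each nonempty large core. It also names the largest distance from a point of a large core to its representative, which is at most $\frac14\sqrt{\delta/\tau}$. By (4), the core points within that distance of a representative are exactly the points of the large cores. The decoder therefore knows the union $Y$ of the small cores.

For $x,y\in Y$, let $\psi(x,y)$ be $\|x-y\|^2$ times the number of points of $Y$ within $\|x-y\|$ of $x$. Suppose $x\in Z_j$.

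- If $y\in Z_j$, the counted points all lie in $Z_j$, so $\psi(x,y)\le n_jR_j^2/16=\delta/16$.
- If $y\notin Z_j$, they include all of $Z_j$, so $\psi(x,y)\ge(n_j/2)(3R_j/4)^2=9\delta/32$.

The description names a pair maximizing $\psi$ among pairs in a common core. Comparison with this value splits $Y$ into its cores.

Finally, each listed point is either marked as belonging to a large cluster, or given the name of a fixed member of its small cluster. That member is chosen from the core when the core is nonempty. □

## 3 Running Time Analysis

Recall that
$$E=E(n,k,\rho)=\min\big\{\sqrt{kn/\rho},\ (n/\rho)^{2/3},\ n\big\}.$$

**Theorem 3.1.** *The deterministic algorithm* Exact *below returns an optimal $k$-clustering on every input. On an instance with gap $\rho$, it takes time $2^{O(E\log^2n)}$ times a polynomial in the input size, and it uses polynomial space.*

The descriptions searched by the algorithm have two parts. The first part, which may be absent, identifies small clusters with the decoder of Lemma 2.4. The second part partitions the remaining points in one of two ways. It either uses the decoder of Lemma 2.3, or lists some multisets of data points and assigns each remaining point to the nearest of their means. Sequences which fail to decode to a partition are ignored. Below, $c_0$ is a sufficiently large absolute constant.

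> **Exact**$(\{x_i\}_1^n,k)$:
>
> For $t=1,2,4,\dots$:
>
> - Set $K\leftarrow\min\{k,(nt)^{1/3}\}$ and $L\leftarrow\sqrt{Knt}$. If $L\ge n$, return the best of all $k^n$ labelings.
> - Decode all sequences of at most $c_0L\log n$ words.
> - Let $\mathcal C$ be the cheapest result with exactly $k$ clusters, and $u$ its cost. Let $u'$ be the least cost of a result with fewer than $k$ clusters ($\infty$ if there is none).
> - If $\mathcal C$ exists, all its merge costs are at least $u/t$, and $u'\ge(1+1/t)^2u$, return $\mathcal C$.

Section 2 shows that the optimum is found once $t$ reaches about $1/\rho$. The remaining difficulty is to justify the stopping rule. This needs a good estimate of $\mathrm{OPT}_{k-1}$, although the $(k-1)$-means problem may have almost no gap of its own. The next lemma shows that it inherits enough structure from $\mathcal C$.

**Lemma 3.2.** *Let $\{C_j\}_1^k$ be a clustering of cost $u$ whose clusters are all $\delta$-isolated. In any optimal clustering with at most $k$ clusters and cost at most $2u$, all but $768u/\delta$ clusters are $(\delta/32)$-isolated.*

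*Proof.* Call the centers of the second clustering *new*. Let $R_j^2=\delta/n_j$. The open balls $B_j$ of radius $R_j/2$ around the $\mu_j$ are disjoint. Let $Z_j$ be the set of points of $C_j$ at distance less than $R_j/8$ from $\mu_j$. Call $j$ *good* if $|Z_j|\ge n_j/2$ and some new center is within $R_j/4$ of $\mu_j$.

If the first condition fails, then $\phi(C_j)\ge\delta/128$. If only the second fails, then $Z_j$ costs at least $\delta/128$ in the new clustering. So at most $y=384u/\delta$ indices are not good. There are at most $k$ new centers, so at least $k-2y$ good balls contain exactly one.

Let $B_j$ be such a ball, and $C'$ the cluster of its new center. Each point of $Z_j$ is at distance less than $3R_j/8$ from this center, and more than $3R_j/8$ from every other. Thus $|C'|\ge n_j/2$. Every other new center is at squared distance at least $R_j^2/16\ge\delta/(32|C'|)$ from $\mu(C')$. □

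*Proof of Theorem 3.1.* Fix an iteration with $L<n$. Then $Kt<n$, and so $Kt\le L$.

If $K=k$, regard all clusters as large and omit the first part of the description. Otherwise take $\tau=n/K$, so that $\tau t=(nt)^{2/3}=L$. In both cases, a clustering with at most $k$ clusters has at most $K$ large ones.

*Claim 1. If $\mathrm{OPT}_{k-1}\ge(1+1/t)\mathrm{OPT}_k$, then $\mathcal C$ exists and is optimal.*

An optimal clustering has all merge costs at least $\mathrm{OPT}_k/t$. Lemma 2.4 describes its small clusters in $O(\tau t+K)=O(L)$ words. Its large clusters form an optimal clustering of their union, so Lemma 2.3 describes them in $O(L\log n)$ words.

*Claim 2. If all merge costs of $\mathcal C$ are at least $u/t$, and $\mathrm{OPT}_{k-1}\le2u$, then $u'\le(1+1/t)\mathrm{OPT}_{k-1}$.*

Take an optimal $(k-1)$-clustering. By Lemma 3.2, all but $768t$ of its clusters are $u/(32t)$-isolated. Lemma 2.4 therefore describes its small clusters in $O(L)$ words.

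For a large cluster $C$, let $z$ be the mean of $t$ independent uniform samples from $C$. By (1), the expectation of $\phi(C,z)$ is $(1+1/t)\phi(C)$, as observed by Inaba, Katoh, and Imai (1994). List one multiset attaining at most this value for each large cluster, using $O(Kt)=O(L)$ words. Assigning points to the nearest listed mean and recomputing the centers can only lower the cost. This proves the claim.

*Correctness.* Suppose the algorithm returns $\mathcal C$. If $\mathrm{OPT}_{k-1}<(1+1/t)u$, then Claim 2 gives $u'<(1+1/t)^2u$, contrary to the stopping rule. Therefore $\mathrm{OPT}_{k-1}\ge(1+1/t)u\ge(1+1/t)\mathrm{OPT}_k$, and Claim 1 applies.

*Running time.* Once $t\ge3/\rho$, we have
$$\mathrm{OPT}_{k-1}\ge(1+\rho)\mathrm{OPT}_k\ge(1+1/t)^2\mathrm{OPT}_k.$$
Then $\mathcal C$ is optimal and passes the stopping test. So every iteration reached has $t\le6/\rho$, and hence $\min\{L,n\}=O(E)$. There are $O(\log n)$ iterations. Each decodes $n^{O(L\log n)}$ sequences if $L<n$, and examines at most $n^n$ labelings otherwise. □

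The gap can be bounded using only the spectrum of the data. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues, padded with zeros, of the scatter matrix $\Sigma=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$, where $\bar x$ is the sample mean. Define the *effective rank* $r=\sum_{i\ge k-1}\lambda_i/\lambda_{k-1}$, with $r=0$ if $\lambda_{k-1}=0$.

**Corollary 3.3.** *Every instance has $1/\rho\le2k(k+r)(1+\ln n)$. Hence* Exact *takes time $2^{O(k\sqrt{n(k+r)}\,\log^{5/2}n)}$ times a polynomial in the input size.*

For $k=2$, $1/r$ is the share of the variance carried by the first principal component. So 2-means takes subexponential time, in any dimension, whenever this share is $\omega(\log^5n/n)$.

*Proof.* Take an optimal $(k-1)$-clustering, and let $\Sigma'$ be the sum of the scatter matrices of its clusters. Let $\lambda'$ be the top eigenvalue of $\Sigma'$, with unit eigenvector $w$. The matrix $\Sigma-\Sigma'$ is positive semidefinite of rank at most $k-2$. By Weyl's inequalities, $\lambda'\ge\lambda_{k-1}$, and the $i$th eigenvalue of $\Sigma'$ is at most $\lambda_i$. Thus
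$$\mathrm{OPT}_{k-1}=\operatorname{tr}\Sigma'\le(k-2+r)\lambda'.$$

Let $\delta=\mathrm{OPT}_{k-1}-\mathrm{OPT}_k$. In one cluster $C$, let $s_1\ge s_2\ge\dots$ be the positive values of $\langle w,x-\mu(C)\rangle$. By (1), splitting off the first $a$ points saves at least $as_a^2$, so $s_a^2\le\delta/a$. The same holds for the negative values. Summing over all clusters gives $\lambda'\le2k\delta(1+\ln n)$. Combine the two bounds. □

## 4 Hard Instances

This section shows that each of the three terms in $E$ is necessary.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Given $n$, $2\le k\le n/2$, a rational $0<\rho\le1/2$, and a 3-CNF formula with at most $cE(n,k,\rho)$ clauses, one can construct in polynomial time (in $n$ and the length of $\rho$) a threshold $\Theta$ and an instance with at most $n$ points and gap at least $\rho$, such that $\mathrm{OPT}_k\le\Theta$ iff the formula is satisfiable.*

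Under ETH, 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). Since $E\ge\sqrt n$, the time spent in the reduction is negligible. So when $k$ and $\rho$ are constants or fixed powers of $n$ in the stated range, no algorithm solves these instances in time $2^{o(E)}$ times a polynomial.

In particular, a gap of $1/2$ does not permit time $2^{o(\sqrt n)}$ for $k=2$, nor time $2^{o(n^{2/3})}$ for $k=\lceil n^{1/3}\rceil$. Also, $k=2$ gives $\rho\le1/r$, because a split saves at most $\lambda_1$. So for two clusters the exponent $\sqrt{nr}$ in Corollary 3.3 is tight up to logarithmic factors.

The instances consist of $l$ *anchors*, each repeated $N$ times, which create the gap, and at most $b$ points on the Voronoi boundaries of the anchors, which encode the formula. The encoding uses signed incidence vectors, as do Aman, Karthik C. S., and Punna (2024). The new obstacle is the effect behind Theorem 2.1: points on a common boundary attract each other to the same side. Canceling this attraction costs each point an amount proportional to the number of points sharing its boundary. We therefore spread the points evenly over the roughly $l^2$ boundaries.

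**Lemma 4.2.** *There is an absolute constant $B\ge10$ with the following property. Let $b,l,N$ be positive integers with $N\ge Bb/l$, and with $l=2$ or $27\le l\le\sqrt b$. A 3-CNF formula with at most $b/B$ clauses can be mapped, in time polynomial in $b$ and $N$, to at most $lN+b$ points and a threshold $\Theta$, such that $\mathrm{OPT}_l\le\Theta$ iff the formula is satisfiable, and*
$$\mathrm{OPT}_l\le Bb^2/l^2,\qquad\mathrm{OPT}_{l-1}-\mathrm{OPT}_l\ge N/8.$$

Sections 4.1 and 4.2 prove the two cases. In both, it suffices to consider clusterings which keep identical points together, since reassigning points to their nearest centers with consistent tie-breaking does not raise the cost.

### 4.1 Two Anchors

The textbook reduction from 3-SAT through not-all-equal 3-SAT to Max-Cut has linear size (Papadimitriou 1994, chapter 9). After adding isolated vertices, it gives a multigraph $G$ with exactly $b$ vertices and $e\le b$ edges, and an integer $g\le b$. The formula is satisfiable iff some vertex set $A$ has $\operatorname{cut}(A)\ge g$.

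Add a complete graph to $G$, and let $y_v$ be the signed incidence vector of $v$ in the result. Thus a vertex set $A$ of size $a$ satisfies
$$\Big\|\sum_{v\in A}y_v\Big\|^2=a(b-a)+\operatorname{cut}(A).$$
Let $w$ consist of $bN-g$ coordinates equal to $1/N$, and put $\gamma=\|w\|^2=(bN-g)/N^2$. The instance consists of the points $x_v=(0,y_v,w)$ and $N$ copies of each anchor $(\pm1,0,0)$. Note that $\sum_v\|x_v\|^2=b(b-1)+2e+\gamma b$.

By (1), a cluster formed by the copies of one anchor and a vertex set $A$ costs
$$\sum_{v\in A}(1+\|x_v\|^2)-\frac{ab+\gamma a^2+\operatorname{cut}(A)}{N+a}.$$
The choice of $\gamma$ gives $ab+\gamma a^2+g=(N+a)(\gamma a+g/N)$. So a 2-clustering which separates the anchors costs
$$\Theta+\big(g-\operatorname{cut}(A)\big)\Big(\frac1{N+a}+\frac1{N+b-a}\Big),\qquad\text{where }\ \Theta=b^2+2e-\frac{2g}N.$$
This is at most $\Theta$ iff $\operatorname{cut}(A)\ge g$. It is always at most $b^2+2e\le3b^2$.

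Now consider a clustering with one or two clusters which keeps both anchors together. It pays $2N$ in the first coordinate. In the other coordinates, a cluster containing $a\ge1$ vertices saves at most
$$\big(a(b-a)+\operatorname{cut}(A)+\gamma a^2\big)/a\le2b+\gamma a$$
relative to a center at the origin. Since $N\ge5b$, the total cost is at least $2N+b^2+2e-5b\ge b^2+2e+N$. This proves Lemma 4.2 for $l=2$, provided $B\ge12$.

### 4.2 Many Anchors

*A list coloring problem.* Rewrite the formula, at linear cost, so that each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses (Tovey 1984). Let $H$ be the variable–clause incidence graph. It has $b'\le b$ vertices and maximum degree three.

*Link* two distinct literals if their variables coincide or share a clause. Each literal has at most 13 links. Color the literals one at a time with colors $1,\dots,l$, avoiding:

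1. the colors of linked literals;
2. colors already used at least $8b/l$ times;
3. colors already joined to the color of a linked literal by at least $6084\,b/l^2$ links.

There are at most $2b$ literals, so the second rule excludes at most $l/4$ colors. It also ensures that each color is used at most $9b/l$ times, and so meets at most $117b/l$ links. The third rule therefore excludes at most $13\cdot117\,l/6084=l/4$ colors. Since $l/2+13<l$, a color is always available.

Give each vertex $v$ of $H$ a list $L_v$. For a variable, it holds the colors of its two literals. For a clause, it holds the colors of the literals in the clause. Each literal contributes to at most four lists and each link to at most three, and one coloring step adds at most 13 links to a pair of colors. As $b\ge l^2$, there is an absolute constant $\beta\ge1$ such that
$$\text{each color is in at most }\beta b/l\text{ lists, and each pair of colors is in at most }\beta b/l^2.\tag{5}$$

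Read a variable's color as its false literal, and a clause's color as a literal claimed to be true. Linked literals have distinct colors, so an edge of $H$ is monochromatic exactly when its clause claims the false literal of its variable. Thus $H$ has a proper coloring from the lists iff the formula is satisfiable.

*The points.* Let $[\cdot]$ denote an indicator. Define a symmetric matrix, including its diagonal, by
$$M_{vv'}=[vv'\in H]+\max\{|L_v\cap L_{v'}|-1,\,0\}.$$
By (5), its row sums are at most $3+3\beta b/l^2$, and hence at most $\lambda:=\lceil6\beta b/l^2\rceil$.

The matrix $\lambda I-M$ is the Gram matrix of vectors $y_v$ with entries in $\{0,\pm1\}$. Indeed, give each pair $v\ne v'$ exactly $M_{vv'}$ coordinates in which they have opposite signs, and fill up the diagonal with private coordinates. Let $w$ consist of $\lambda N$ coordinates equal to $1/N$.

The instance consists of the points $x_v=(\mathbf 1_{L_v},y_v,w)$ and $N$ copies of each anchor $z_i=(\mathbf 1_{\{i\}},0,0)$, for $1\le i\le l$. For $i\neq j$ and $v\ne v'$, expanding the squares gives
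$$\begin{aligned}\|z_i-z_j\|^2&=2,\\ \|x_v-z_i\|^2&=\lambda+\lambda/N+2[i\notin L_v],\\ \|x_v-x_{v'}\|^2&=2\lambda+2[L_v\cap L_{v'}=\emptyset]+2[vv'\in H].\end{aligned}$$
For $B$ large enough, the assumptions $N\ge Bb/l$ and $l\le\sqrt b$ imply
$$\lambda<N/4,\qquad3\beta b/l\le N/2,\qquad3b/N\le N/8.\tag{6}$$

*The cost of one cluster.* Let $C$ contain the copies of $q$ anchors, together with $a$ vertices. Let $P\ge0$ be the sum of the indicator terms above, with their factors of 2, over all pairs of points in $C$. The cost $\phi(C)$ is the sum of the squared distances over these pairs, divided by $|C|$. This gives
$$\xi(C):=\phi(C)-\lambda a=\frac{(q-1)(\lambda a+qN^2)+P}{qN+a}.\tag{7}$$
If $q=0$, then $\xi(C)\ge-\lambda$. If $q\ge1$, then $\xi(C)\ge(q-1)N/4$, as follows.

- When $a\le qN$, this is immediate from (7).
- When $a>qN$, note that each list meets at most $N/2$ lists, by (5) and (6). Hence $P\ge a(a-N/2)\ge a^2/2$, and $\xi(C)\ge a/4\ge qN/4$.

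*The cost of a clustering.* Suppose $p$ clusters contain anchors and $p'$ do not. Summing these bounds, the total cost is at least
$$\lambda b'+(l-p)N/4-p'\lambda.\tag{8}$$
Set $\Theta=\lambda b'$, and suppose $p+p'\le l$. Since $\lambda<N/4$, the bound (8) exceeds $\Theta$ unless $p=l$. In that case every cluster has one anchor. By (7), the cost is then at most $\Theta$ iff $P=0$ in every cluster, that is, iff the clusters form a proper coloring from the lists. So $\mathrm{OPT}_l\le\Theta$ iff the formula is satisfiable.

If $p+p'\le l-1$, then (8) is at least $\Theta+N/4$, so $\mathrm{OPT}_{l-1}\ge\Theta+N/4$. On the other hand, assigning each vertex to any anchor in its list leaves only the edge terms in $P$. Hence $\mathrm{OPT}_l\le\Theta+3b/N$. This is $O(b^2/l^2)$, and by (6) it is at most $\Theta+N/8$. The proof of Lemma 4.2 is complete. □

### 4.3 Choosing the Parameters

*Proof of Theorem 4.1.* Let $\epsilon=1/(3328B)$, $c=\epsilon/(2B)$ and $b=\lfloor\epsilon E\rfloor$. We may assume that the formula has a clause. Then $b\ge B$, and the formula has at most $b/B$ clauses.

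Put $l_0=\min\{k,\lfloor\sqrt b\rfloor\}$. If $l_0=k$, use $E\le\sqrt{kn/\rho}$, and otherwise use $E\le(n/\rho)^{2/3}$. In both cases $b^2/l_0\le2\epsilon n/\rho$. Let $l=l_0$ if $l_0\ge27$, and $l=2$ otherwise. Then $b^2/l\le26\epsilon n/\rho$.

Take $N=\lfloor n/(4l)\rfloor$. Since $l\le b\le\epsilon n$, we have $N\ge n/(8l)\ge Bb/l$. Lemma 4.2 gives an instance with at most $n/2$ points and
$$\frac{\mathrm{OPT}_{l-1}-\mathrm{OPT}_l}{\mathrm{OPT}_l}\ \ge\ \frac{nl}{64Bb^2}\ \ge\ \frac{\rho}{1664B\epsilon}\ =\ 2\rho.$$
As $\rho\le1/2$, its gap is at least $2\rho/(1+2\rho)\ge\rho$.

Finally, add $k-l$ points whose squared distances to each other and to this instance exceed twice its 1-means cost. They are singletons in every optimal clustering with $k$ or $k-1$ clusters. So the new values of $\mathrm{OPT}_k$ and $\mathrm{OPT}_{k-1}$ are the old values of $\mathrm{OPT}_l$ and $\mathrm{OPT}_{l-1}$. □

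## 5 Open Problems

The margin of Hartigan's method, extended to moves of many points, leads to an exact algorithm whose exponent is nearly optimal under ETH. Several questions remain.

First, is the factor $\log^2n$ necessary? Part of it comes from naming individual points, and part from the number of rounds in Lemma 2.3.

Second, Exact is an enumeration and is not meant to be run as written. Theorem 2.1, however, gives constraints which every optimum satisfies and which can be checked by sorting. Can they be used for pruning in practical branch-and-bound solvers?

Third, the proof of Theorem 2.1 relies on (1), which has an analogue for every Bregman divergence. For which divergences does a cost gap give a subexponential algorithm?

Lastly, the dimension of the instances in section 4 is polynomial in $n$. How small can it be while the exponent $E$ remains necessary?
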